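\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newcommand{\AEXP}{\mathbf{AEXP_{pol}}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\FB}{\mathsf{A\overline{A}B\overline{B}\,\overline{E}}}
\newcommand{\FE}{\mathsf{A\overline{A}E\overline{B}\,\overline{E}}}
\newcommand{\BEbar}{\mathsf{B\overline{E}}}
\newcommand{\EBbar}{\mathsf{E\overline{B}}}
\newcommand{\ABEbar}{\mathsf{AB\overline{E}}}
\newcommand{\AbarEBbar}{\mathsf{\overline{A}E\overline{B}}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\spec}{\mathsf{spec}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\Qu}{\mathsf{Q}}
\newcommand{\eval}{\mathit{eval}}
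\newcommand{\last}{\mathit{last}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\seq}{\mathit{seq}}
\DeclareMathOperator{\fst}{fst}
\DeclareMathOperator{\lst}{lst}
\DeclareMathOperator{\Pref}{Pref}
\DeclareMathOperator{\Suff}{Suff}
\DeclareMathOperator{\dB}{d_B}
\DeclareMathOperator{\set}{set}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of $\AEXP$-Completeness of Model Checking\\
for Two Maximal Fragments of the Interval Temporal Logic HS\\
with Regular Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the model checking (MC) problem for the fragments $\FB$ and $\FE$ of the interval temporal logic $\HS$, interpreted over finite Kripke structures under the non-strict state-based semantics.
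Bozzelli, Molinari, Montanari, and Peron proved that, with regular expressions as atomic formulas, this problem is complete for $\AEXP$ (alternating exponential time with polynomially many alternations), and that it is already hard for $\BEbar$ and $\EBbar$.
We give a short, self-contained proof of their theorem.
For the upper bound, a pigeonhole argument shows that it suffices to run the semantic clauses with a length bound on each choice.
For the lower bound, we represent sets of bit strings by subsequences. Every word then represents a set, so the reduction has no well-formedness conditions to express.
After a change to one abbreviation, the same reduction shows that MC for $\FB$ and $\FE$ remains $\AEXP$-complete under the homogeneity assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model checking (MC) asks whether a system, usually given as a finite Kripke structure, meets a specification written in a temporal logic. In an \emph{interval} temporal logic, formulas describe stretches of a computation rather than single states. The reference logic of this kind is Halpern and Shoham's $\HS$~\cite{HS91}, whose modalities correspond to Allen's relations between intervals~\cite{All83}. Its fragments are named after the modalities they retain. Those of interest here are $\mathsf A$ (\emph{meets}), $\mathsf B$ (\emph{started-by}), $\mathsf E$ (\emph{finished-by}), and their inverses $\mathsf{\overline A}$, $\mathsf{\overline B}$, $\mathsf{\overline E}$.

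To evaluate $\HS$ on the finite paths of a Kripke structure, one has to say when an atomic formula holds on a path. Under the \emph{homogeneity assumption}, a proposition letter holds on a path when it holds at all of its states. In that setting MC for $\HS$ is decidable~\cite{MMMPP16}, and exponential space suffices for the two maximal fragments $\FB$ and $\FE$~\cite{MMP18}. Lomuscio and Michaliszyn~\cite{LM16} proposed the more general labelling by regular expressions, for which MC is still decidable under the state-based semantics~\cite{SEFM17}.

Bozzelli, Molinari, Montanari, and Peron~\cite{BMMP17} proved that MC for $\FB$ and $\FE$ with regular expressions is complete for $\AEXP$, the class of problems solvable in alternating exponential time with polynomially many alternations. Their lower bound already holds for $\BEbar$ and $\EBbar$. Most of their proofs are in the report~\cite{Report17}; see also the journal version~\cite{BMMP20} and the thesis~\cite{Mol19}. Bozzelli, Montanari, and Peron~\cite{BMP19} later gave a general alternating MC algorithm, parameterized by a notion of path descriptor. Under homogeneity, the bounds in~\cite{BMMP17} leave the two fragments between $\mathbf{PSPACE}$ and $\AEXP$, and we know of no later work that closes this gap.

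In this paper, we give a simpler proof of the theorem of~\cite{BMMP17}. It starts from Turing machines and assumes only textbook facts. Table~\ref{tab:compare} compares the two arguments.

For the upper bound, we keep the equivalence on paths used in~\cite{BMMP17}, but we do not construct a set of positions that a contraction has to preserve. We just count: the prefixes of one path fall into only exponentially many classes, so a long path has two equivalent prefixes. Moreover, the algorithm never needs to contract the path it is working on. It is enough to bound the piece that each modality adds.

For the lower bound, we keep the idea of~\cite{BMMP17} that $\dia{\Eb}$ acts as a quantifier by prepending an exponentially long block to the current path. In the original reduction the blocks describe tilings, and the formula must check that they are complete, unambiguous, and coherent with each other. We read a block through its subsequences instead. Every block then denotes a set of bit strings, every set is denoted by some block, and a membership test is a chain of $\dia B$ modalities. A second-order Boolean sentence can thus be translated symbol by symbol. The translation makes so little use of regular expressions that it also works under homogeneity, for $\ABEbar$ and $\AbarEBbar$. This closes the gap mentioned above.

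\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{6.2cm}|p{5.1cm}|}
\hline
 & Proof in~\cite{BMMP17,Report17} & This paper\\
\hline\hline
Short paths & prefix-skeleton samplings, $h$-prefix samplings, sampling words & pigeonhole principle (Lemma~\ref{lem:count})\\
\hline
Algorithm & two dual procedures, with a contraction after each extension & the semantic clauses, with bounded extensions\\
\hline
Hard problem & alternating multi-tiling & second-order Boolean sentences\\
\hline
Encoding & cells with counters; completeness, uniqueness, adjacency, and coherence tests & every word is a code (Lemma~\ref{lem:code})\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the notation and states the theorem. Section~\ref{sec:short} shows that every path can be replaced by one of exponential length. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound, respectively.

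\section{Preliminaries}\label{sec:prelim}

We write $[i,j]$ for the set of integers between $i$ and $j$, and $\varepsilon$ for the empty word. For a non-empty word $w$, $\fst(w)$ and $\lst(w)$ are its first and last letters, and $\Pref(w)$ and $\Suff(w)$ are the sets of its non-empty proper prefixes and suffixes. We write $u\sqsubseteq w$ if $u$ is a \emph{subsequence} of $w$, that is, if $u$ results from $w$ by deleting zero or more letters.

\subsection{Kripke structures, regular expressions, and alternating machines}

\begin{definition}[Kripke structure]
A (finite) \emph{Kripke structure} $\K=(\AP,S,R,\mu,s_0)$ consists of finite sets $\AP$ of proposition letters and $S$ of states, transitions $R\subseteq S\times S$, a labelling $\mu\colon S\to2^{\AP}$, and an initial state $s_0\in S$. A \emph{trace} is a non-empty word over $S$ in which consecutive states are related by $R$. It is \emph{initial} if it begins with $s_0$.
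\end{definition}

The map $\mu$ is extended to words letter by letter. \emph{Regular expressions} are built from $\varepsilon$ and propositional formulas over $\AP$ by union, concatenation, and star. An expression $r$ defines a language $\Lang(r)$ over $2^{\AP}$, where a propositional formula stands for the one-letter words that satisfy it. Given $\K$ and $r$, the usual construction yields in polynomial time a nondeterministic automaton over the alphabet $S$, with $O(|r|)$ states, that accepts the words $w$ with $\mu(w)\in\Lang(r)$.

A problem is in $\AEXP$ if it is decided by an alternating Turing machine (ATM)~\cite{CKS81} that, for some polynomial $p$, makes at most $2^{p(n)}$ steps and $p(n)$ alternations on inputs of length $n$. Hardness refers to polynomial-time many-one reductions.

\subsection{The logic $\HS$ and its MC problem}

We need the following formulas of $\HS$, where the \emph{atom} $r$ is a regular expression:
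\[
\psi::=r\mid\neg\psi\mid\psi\wedge\psi\mid\dia X\psi,\qquad X\in\{A,\Ab,B,\Bb,E,\Eb\}.
\]
The other connectives and $[X]\psi=\neg\dia X\neg\psi$ are defined as usual. With their help, every formula can be put in \emph{positive normal form}, where only atoms are negated. The nesting depth of $\dia B$ and $[B]$ in $\psi$ is denoted by $\dB(\psi)$.

As in~\cite{BMMP17}, we use the non-strict state-based semantics: intervals are traces, including those with a single state. The \emph{$X$-successors} of a trace $\rho$ are as follows, where $\pi$ ranges over traces:
\[
\begin{array}{ll@{\qquad\quad}ll}
B: & \text{the elements of }\Pref(\rho), & E: & \text{the elements of }\Suff(\rho),\\[2pt]
\Bb: & \text{the traces of the form }\rho\pi, & \Eb: & \text{the traces of the form }\pi\rho,\\[2pt]
A: & \text{the }\pi\text{ with }\fst(\pi)=\lst(\rho), & \Ab: & \text{the }\pi\text{ with }\lst(\pi)=\fst(\rho).
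\end{array}
\]
We have $\K,\rho\models r$ iff $\mu(\rho)\in\Lang(r)$, and $\K,\rho\models\dia X\psi$ iff some $X$-successor of $\rho$ satisfies $\psi$. We omit $\K$ when it is clear. The \emph{MC problem} asks, given $\K$ and $\varphi$, whether all initial traces satisfy $\varphi$, written $\K\models\varphi$. Equivalently, it asks whether $\K,s_0\models[A]\varphi$. MC \emph{under homogeneity} is the special case where every atom has the form $p^*$ with $p\in\AP$.

Let $\K^\rev$ be $\K$ with its transitions reversed. Let $\varphi^\rev$ be obtained from $\varphi$ by reversing the atoms and exchanging $A$ with $\Ab$, $B$ with $E$, and $\Bb$ with $\Eb$. The definitions are symmetric, so for the reversal $\rho^\rev$ of a trace $\rho$ we have
\begin{equation}\label{eq:mirror}
\K,\rho\models\varphi\iff\K^\rev,\rho^\rev\models\varphi^\rev.
\end{equation}

Our goal is the following result, which is the conjunction of Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

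\begin{theorem}[Bozzelli, Molinari, Montanari, and Peron~\cite{BMMP17}]\label{thm:main}
MC for $\FB$ and for $\FE$ with regular expressions is $\AEXP$-complete. It is $\AEXP$-hard already for $\BEbar$ and for $\EBbar$.
\end{theorem}

\section{Exponential-length representatives of traces for $\FB$}\label{sec:short}

In this section, we show that every trace can be replaced, in all contexts, by a trace of exponential length. Fix a Kripke structure $\K$ and a finite set $\spec$ of regular expressions. By a formula we mean here an $\FB$ formula with atoms in $\spec$.

\begin{definition}[Interchangeable traces]
Let $h\ge0$. For traces $u$ and $v$, we write $u\approx_h v$ if they have the same first state and the same last state, and
\[
xuy\models\psi\iff xvy\models\psi
\]
for all formulas $\psi$ with $\dB(\psi)\le h$ and all $x,y\in S^*$ such that $xuy$ (and hence $xvy$) is a trace.
\end{definition}

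Clearly $\approx_h$ is an equivalence relation, and $u\approx_h v$ implies $uy\approx_h vy$ whenever $uy$ is a trace.

Consider the disjoint union of the automata for the expressions in $\spec$, and let $Q$ be its set of states. Following~\cite{BMMP17}, the \emph{summary} $\sigma(u)$ of a trace $u$ consists of $\fst(u)$, $\lst(u)$, and the set of pairs $(q,q')\in Q^2$ such that some run over $u$ leads from $q$ to $q'$. There are at most $N=|S|^2\,2^{|Q|^2}$ summaries.

\begin{definition}[Type of a trace]
The \emph{$h$-type} $\tau_h(u)$ of a trace $u$ is given by
\[
\tau_0(u)=\sigma(u),\qquad \tau_{h+1}(u)=\bigl(\sigma(u),\ \{\tau_h(u')\mid u'\in\Pref(u)\}\bigr).
\]
\end{definition}

Types are a version of the descriptors of~\cite{MMMPP16,MMP18}, and equality of $h$-types is the $h$-prefix bisimilarity of~\cite{BMMP17}. The next lemma corresponds to three propositions of~\cite{BMMP17}. Since the context is part of the claim, one induction is enough.

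\begin{lemma}\label{lem:replace}
If $\tau_h(u)=\tau_h(v)$, then $u\approx_h v$.
\end{lemma}

\begin{proof}
Note that $\sigma(u)=\sigma(v)$. We prove that $xuy$ and $xvy$ agree on $\psi$ by induction on $\psi$, simultaneously for all $h\ge\dB(\psi)$ and all $u,v,x,y$.

If $\psi$ is an atom, the part of an accepting run that reads $u$ can be replaced by a run over $v$ between the same states, and vice versa. The Boolean cases are immediate. The truth of $\dia A\psi'$ and $\dia\Ab\psi'$ depends only on the endpoints of the trace. For $\dia\Bb\psi'$ and $\dia\Eb\psi'$, apply the induction hypothesis with a longer $y$ or a longer $x$.

Let $\psi=\dia B\psi'$, so that $\dB(\psi')\le h-1$. Suppose that $\nu\in\Pref(xuy)$ satisfies $\psi'$. By symmetry, it suffices to find $\nu'\in\Pref(xvy)$ that satisfies $\psi'$.
\begin{compactitem}
\item If $\nu$ is a prefix of $x$, take $\nu'=\nu$.
\item If $\nu=xu'$ with $u'\in\Pref(u)$, there is $v'\in\Pref(v)$ with $\tau_{h-1}(v')=\tau_{h-1}(u')$. Take $\nu'=xv'$.
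\item Otherwise $\nu=xuy'$ for a possibly empty prefix $y'\ne y$ of $y$. Take $\nu'=xvy'$.
\end{compactitem}
In the last two cases, $\nu'\models\psi'$ by the induction hypothesis.
\end{proof}

Types are defined by an iterated powerset, but few of them occur along any one trace, because their second component can only grow. (Monotonicity along prefixes is a familiar tool in interval logics; see, e.g.,~\cite{MPSS10}.)

\begin{lemma}\label{lem:count}
The non-empty prefixes of a trace $\rho$, including $\rho$ itself, have fewer than $(N+1)^{h+1}$ distinct $h$-types.
\end{lemma}

\begin{proof}
Let $c_h$ be the number of these types. We have $c_0\le N$. As $u$ runs through the prefixes of $\rho$, the sets $\{\tau_h(u')\mid u'\in\Pref(u)\}$ form an increasing chain of subsets of a set of size $c_h$. They therefore take at most $c_h+1$ values. By induction, $c_{h+1}\le N(c_h+1)\le N(N+1)^{h+1}<(N+1)^{h+2}$.
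\end{proof}

\begin{theorem}[Short representatives]\label{thm:short}
For every trace $\rho$ and every $h\ge0$, there is a trace $\rho'\approx_h\rho$ with $|\rho'|<(N+1)^{h+1}$.
\end{theorem}

\begin{proof}
Take a shortest $\rho'\approx_h\rho$. If it violates the bound, then by Lemma~\ref{lem:count} it has prefixes $u$ and $v$ with $|u|<|v|$ and $\tau_h(u)=\tau_h(v)$. Write $\rho'=vy$. By Lemma~\ref{lem:replace}, $uy$ is a shorter trace with $uy\approx_h\rho'$, a contradiction.
\end{proof}

\section{$\AEXP$-membership of MC for $\FB$ and $\FE$}\label{sec:upper}

In this section, we use Theorem~\ref{thm:short} to turn the semantics into an algorithm.

\begin{theorem}\label{thm:upper}
MC for $\FB$ and for $\FE$ with regular expressions is in $\AEXP$.
\end{theorem}

\begin{proof}
If the input formula $\varphi$ is in $\FB$, let $\varphi'=[A]\varphi$. If it is in $\FE$, let $\varphi'=([A]\varphi)^\rev$ and replace $\K$ by $\K^\rev$. By~\eqref{eq:mirror}, in both cases we must decide whether the one-state trace $s_0$ satisfies the $\FB$ formula $\varphi'$, which we take in positive normal form. Let $\spec$ be its set of atoms, $h=\dB(\varphi')$, and $L=(N+1)^{h+1}$. Then $\log L$ is polynomial in the size of the input.

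For $X\in\{A,\Ab,\Bb,\Eb\}$, an $X$-successor of $\rho$ has the form $\pi$, $\rho\pi$, or $\pi\rho$. Call it \emph{short} if $|\pi|<L$, and call every $B$-successor short. By Theorem~\ref{thm:short} applied to $\pi$, for every $X$-successor of $\rho$ there is a short one that satisfies the same subformulas of $\varphi'$, whatever the length of $\rho$. Hence, by induction on the subformula $\psi$, the following procedure $\eval(\psi,\rho)$ accepts iff $\rho\models\psi$.
\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{compactitem}
\item If $\psi$ is $r$ or $\neg r$, decide it deterministically, using the automaton for $r$.
\item If $\psi$ is $\psi_1\vee\psi_2$ (resp., $\psi_1\wedge\psi_2$), choose $i\in\{1,2\}$ existentially (resp., universally) and call $\eval(\psi_i,\rho)$.
\item If $\psi$ is $\dia X\psi'$ (resp., $[X]\psi'$), choose a short $X$-successor $\rho'$ of $\rho$ existentially (resp., universally) and call $\eval(\psi',\rho')$. If there is none, reject (resp., accept).
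\end{compactitem}
\end{minipage}}
\end{center}
A computation of $\eval(\varphi',s_0)$ makes at most $|\varphi'|$ calls. Each call costs at most one alternation and lengthens the trace by less than $L$. So all traces have length at most $|\varphi'|L$, and the running time is exponential.
\end{proof}

In~\cite{BMMP17}, the alternations are also counted more finely. Let $\Upsilon(\varphi)$ be the largest number of switches between existential and universal modalities along a branch of the positive normal form of $\varphi$, counting only the modalities for $\Bb$ and $\Eb$. The finer bound is not needed for Theorem~\ref{thm:main}, but we can recover it by reordering the choices of $\eval$.

\begin{proposition}\label{prop:alt}
The problems in Theorem~\ref{thm:upper} are decided by an exponential-time ATM that makes at most $\Upsilon(\varphi)+2$ alternations on input $(\K,\varphi)$.
\end{proposition}

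\begin{proof}
Note that $\Upsilon(\varphi')=\Upsilon(\varphi)$. An \emph{endpoint formula} is a subformula of $\varphi'$ whose outermost operator is a modality for $A$ or $\Ab$. It holds on $\rho$ iff it holds on $\lst(\rho)$ or on $\fst(\rho)$, respectively. As in~\cite{BMMP17}, the machine first guesses a set $G$ of pairs $(\chi,s)$ of an endpoint formula and a state, with $(\varphi',s_0)\in G$. For each $(\chi,s)\in G$, it unfolds $\eval(\chi,s)$ into a quantified formula $\Phi_{\chi,s}$, keeping the Boolean connectives, as follows:
\begin{compactitem}
\item the choice of $\pi$ becomes a quantifier on a fresh variable ranging over traces shorter than $L$;
\item the choice of a prefix becomes a disjunction or conjunction over the lengths in $[1,|\varphi'|L]$;
\item each of these choices is guarded by the test that it yields a successor of the current trace;
\item endpoint formulas strictly inside $\chi$ are not unfolded, but looked up in $G$.
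\end{compactitem}
The machine accepts if all the $\Phi_{\chi,s}$ are true. If $s_0\models\varphi'$, the guess $G=\{(\chi,s)\mid s\models\chi\}$ succeeds. Conversely, lookups occur only positively, so if $G$ succeeds then $s\models\chi$ for all $(\chi,s)\in G$, by induction on $\chi$.

Each $\Phi_{\chi,s}$ has polynomial depth and exponential branching, hence exponential size. Below its root quantifier, the kind of quantifier changes at most $\Upsilon(\varphi)$ times along a branch. Thus the conjunction of the $\Phi_{\chi,s}$ has a prenex form that consists of the existential root quantifiers followed by $\Upsilon(\varphi)+2$ alternating, possibly empty, blocks. The first of these blocks is universal and includes the universal root quantifiers. The machine handles the existential roots together with the guess of $G$, spends one alternation on each block, and evaluates the matrix deterministically.
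\end{proof}

\section{$\AEXP$-hardness of MC for $\BEbar$ and $\EBbar$}\label{sec:lower}

In this section, we prove the lower bound by a reduction from second-order Boolean logic.

A variable of arity $n$ ranges over the subsets of $\{0,1\}^n$. A variable of arity $0$ is a \emph{bit}, with the values $\emptyset$ and $\{\varepsilon\}$ read as $0$ and $1$. A \emph{second-order Boolean sentence} has the form
\[
\Theta=\Qu_1Z_1\cdots\Qu_kZ_k\ \theta,\qquad \Qu_i\in\{\exists,\forall\}.
\]
Here the $Z_i$ are distinct variables, with arities $n_i$ written in unary, and $\theta$ is a Boolean combination of \emph{membership tests} $Z_i(Z_{p_1},\dots,Z_{p_{n_i}})$. We require the arguments of such a test to be bits quantified after $Z_i$, that is, $p_j>i$. For $n_i=0$, the test is the bit $Z_i$ itself.

The next fact is known~\cite{Loh12,Luc16,HKLV16}. We include the usual tableau argument so that the proof of Theorem~\ref{thm:main} is self-contained.

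\begin{proposition}\label{prop:so}
Deciding the truth of second-order Boolean sentences is $\AEXP$-hard.
\end{proposition}

\begin{proof}
Let $\M$ be an ATM for a problem in $\AEXP$, and let $\alpha$ be an input. We may assume that $\M$ has one tape, that each configuration has two possibly equal successors, numbered $0$ and $1$, and that halting configurations repeat forever. A computation splits into at most $m$ phases, with $m$ polynomial in $|\alpha|$. Odd phases are existential and even phases are universal; the first may be empty. We store the number of the current phase in the control state. Choose $n$, polynomial in $|\alpha|$, such that all computations halt in fewer than $2^n$ steps and fit on a circular tape of $2^n$ cells. Times and cells are written as $n$-tuples of bits.

Sets $Y_1,\dots,Y_m\subseteq\{0,1\}^n$ \emph{select} a computation: at time $t$, if the phase is $i$, it moves to successor $1$ when $t\in Y_i$ and to successor $0$ otherwise. The set $Y_i$ is consulted only in phase $i$, and every sequence of choices in that phase is produced by some $Y_i$. By backward induction on the phases, $\M$ accepts $\alpha$ iff
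\[
\exists Y_1\,\forall Y_2\cdots\Qu Y_m\ \text{(the selected computation does not reject)}.
\]

Let $C$ be the set of cell contents: a tape symbol, together with the control state if the head is on the cell. A \emph{window} is a triple $\bar c=(c_{-1},c_0,c_1)\in C^3$ with at most one control state. Let $i(\bar c)$ be the phase of that state, and let $\delta(\bar c,b)$ be the content of the middle cell in successor $b$. If $\bar c$ has no control state, put $i(\bar c)=1$ and $\delta(\bar c,b)=c_0$. Using variables $T_c$ of arity $2n$, consider the sentence
\[
\exists Y_1\,\forall Y_2\cdots\Qu Y_m\ \exists (T_c)_{c\in C}\ \forall t,t',j_{-1},j_0,j_1\ \theta,
\]
where $\theta$ is the conjunction of the following formulas, for all $c\in C$, windows $\bar c$, and $b\in\{0,1\}$:
\begin{gather}
t=0\ \wedge\ \text{``cell $j_0$ initially contains $c$''}\ \to\ T_c(t,j_0),\label{eq:init}\\
t'=t+1\wedge\bigl(Y_{i(\bar c)}(t)\leftrightarrow b\bigr)\wedge\bigwedge_{d=-1}^{1}\bigl(j_d\equiv j_0+d\wedge T_{c_d}(t,j_d)\bigr)\ \to\ T_{\delta(\bar c,b)}(t',j_0),\label{eq:step}\\
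\neg T_c(t,j_0)\qquad\text{if $c$ contains a rejecting state.}\label{eq:rej}
\end{gather}
Here $\equiv$ is congruence modulo $2^n$. The arithmetic conditions and the condition on the initial tape are propositional formulas of polynomial size, so the sentence can be built in polynomial time.

Fix $Y_1,\dots,Y_m$. Let $T_c^\circ$ be the set of pairs $(t,j)$ such that cell $j$ contains $c$ at time $t$ in the selected computation. The sets $T^\circ_c$ satisfy \eqref{eq:init} and~\eqref{eq:step}. By induction on $t$, any sets $T_c$ that satisfy \eqref{eq:init} and~\eqref{eq:step} contain them. So \eqref{eq:init}--\eqref{eq:rej} can be satisfied together iff the selected computation does not reject.
\end{proof}

\begin{theorem}\label{thm:lower}
MC for $\BEbar$ and for $\EBbar$ with regular expressions is $\AEXP$-hard.
\end{theorem}

To prove the theorem, we first say how a word denotes a set. We then build a Kripke structure and a formula from a sentence $\Theta$.

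\begin{definition}[Set denoted by a word]
Let $\Sigma(n)=\{e\}\cup([1,n]\times\{0,1\})$. The \emph{key} of a bit string $b_1\cdots b_n$ is the palindrome
\[
\kappa(b_1\cdots b_n)=(n,b_n)\cdots(1,b_1)\ e\ (1,b_1)\cdots(n,b_n).
\]
A word $w\in\Sigma(n)^*$ \emph{denotes} the set $\set(w)=\{x\in\{0,1\}^n\mid\kappa(x)\sqsubseteq w\}$.
\end{definition}

To denote a given set, we write out its binary decision tree with the letters $(j,b)$ as brackets. This is a variant of the argument by which Karandikar, Kufleitner, and Schnoebelen bound the index of Simon's congruence from below~\cite[Section~3]{KKS15}.

\begin{lemma}\label{lem:code}
Every set $F\subseteq\{0,1\}^n$ is denoted by some word over $\Sigma(n)$.
\end{lemma}

\begin{proof}
For $n=0$, take $\varepsilon$ or $e$. For $n>0$ and $b\in\{0,1\}$, let $w_b\in\Sigma(n-1)^*$ denote $\{x\mid xb\in F\}$, and put
\[
w=(n,0)\,w_0\,(n,0)\ (n,1)\,w_1\,(n,1).
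\]
The letter $(n,b)$ occurs exactly twice in $w$. Hence $\kappa(xb)=(n,b)\,\kappa(x)\,(n,b)$ is a subsequence of $w$ iff $\kappa(x)\sqsubseteq w_b$, that is, iff $xb\in F$.
\end{proof}

Fix a sentence $\Theta=\Qu_1Z_1\cdots\Qu_kZ_k\,\theta$. For each $i\in[1,k]$, let $\Sigma_i$ be a separate copy of $\Sigma(n_i)$, with letters $e_i$ and $(j,b)_i$. The states of the Kripke structure $\K_\Theta$ are the letters of $\Sigma_1,\dots,\Sigma_k$ and the separators $\#_0,\dots,\#_k$. Each state is also a proposition letter that holds at that state only. The initial state is $\#_0$, and the transition relation is
\[
R=\bigcup_{i=1}^{k}\ \bigl(\Sigma_i\cup\{\#_i\}\bigr)\times\bigl(\Sigma_i\cup\{\#_{i-1}\}\bigr).
\]
Thus the traces from $\#_i$ to $\#_0$ are exactly the words $\#_iw_i\cdots\#_1w_1\#_0$ with $w_j\in\Sigma_j^*$. Such a trace stands for the assignment of $\set(w_j)$ to $Z_j$, for $j\le i$.

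We use three abbreviations. For a state $a$, the atom $\last(a)=\top^*\cdot a$ says that the trace ends in $a$. For a bit $Z_p$, the formula $\bit_p=\dia B\last(e_p)$ says that $e_p$ occurs before the last position. Finally, let
\[
\seq(\psi_1)=\dia B\psi_1,\qquad \seq(\psi_1,\dots,\psi_\ell)=\dia B\bigl(\psi_\ell\wedge\seq(\psi_1,\dots,\psi_{\ell-1})\bigr).
\]
This says that $\psi_1,\dots,\psi_\ell$ hold on proper prefixes of strictly increasing lengths.

Let $\varphi_k$ be obtained from $\theta$ by replacing each test $Z_i(Z_{p_1},\dots,Z_{p_n})$, where $n=n_i$, with
\begin{equation}\label{eq:test}
\seq\bigl(\gamma_n,\dots,\gamma_1,\last(e_i),\gamma_1,\dots,\gamma_n\bigr),
\end{equation}
where
\[
\gamma_j=\bigl(\last((j,1)_i)\wedge\bit_{p_j}\bigr)\vee\bigl(\last((j,0)_i)\wedge\neg\bit_{p_j}\bigr).
\]
For $i=k,\dots,1$, let
\[
\varphi_{i-1}=
\begin{cases}
\dia\Eb\bigl(\dia B\#_i^*\wedge\varphi_i\bigr)&\text{if }\Qu_i=\exists,\\[2pt]
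[\Eb]\bigl(\dia B\#_i^*\to\varphi_i\bigr)&\text{if }\Qu_i=\forall.
\end{cases}
\]

\begin{proposition}\label{prop:correct}
Let $i\in[0,k]$ and $\rho=\#_iw_i\cdots\#_1w_1\#_0$, with $w_j\in\Sigma_j^*$. Then $\K_\Theta,\rho\models\varphi_i$ iff $\Qu_{i+1}Z_{i+1}\cdots\Qu_kZ_k\,\theta$ is true when $Z_j=\set(w_j)$ for all $j\le i$.
\end{proposition}

\begin{proof}
We use downward induction on $i$. For $i=k$, it suffices to consider one test $Z_q(Z_{p_1},\dots,Z_{p_n})$. Let $b_j$ be the value of $Z_{p_j}$, so that $b_j=1$ iff $e_{p_j}$ occurs in $w_{p_j}$. Since $p_j>q$, the block $w_{p_j}$ lies to the left of $w_q$. So on a prefix of $\rho$ that ends in a letter of $\Sigma_q$, the formula $\bit_{p_j}$ holds iff $b_j=1$. Consequently, $\gamma_j$ holds exactly on the prefixes that end in $(j,b_j)_q$. The letters of $\Sigma_q$ occur only in $w_q$, so \eqref{eq:test} holds on $\rho$ iff the key of $b_1\cdots b_n$ is a subsequence of $w_q$. By definition, this means that $b_1\cdots b_n\in\set(w_q)$.

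For the step from $i$ to $i-1$, let $\rho$ be a trace from $\#_{i-1}$ to $\#_0$. An $\Eb$-successor of $\rho$ satisfies $\dia B\#_i^*$ iff it begins with $\#_i$, that is, iff it is $\#_iw\rho$ for some $w\in\Sigma_i^*$. By Lemma~\ref{lem:code}, as $w$ ranges over $\Sigma_i^*$, $\set(w)$ ranges over all values of $Z_i$. The claim follows from the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi_\Theta=\#_0^*\to\varphi_0$. This is a $\BEbar$ formula, and both it and $\K_\Theta$ are computable in polynomial time. There is no loop at $\#_0$, so the only trace that satisfies $\#_0^*$ is $\#_0$. Hence $\K_\Theta\models\varphi_\Theta$ iff $\K_\Theta,\#_0\models\varphi_0$. By Proposition~\ref{prop:correct}, this holds iff $\Theta$ is true. In the same way, using~\eqref{eq:mirror}, $\K_\Theta^\rev\models\varphi_\Theta^\rev$ iff $\Theta$ is true, and $\varphi_\Theta^\rev$ is an $\EBbar$ formula. Proposition~\ref{prop:so} now gives the result.
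\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The same reduction settles the homogeneous case.

\begin{corollary}\label{cor:hom}
Under homogeneity, MC is $\AEXP$-complete for each of $\ABEbar$, $\AbarEBbar$, $\FB$, and $\FE$.
\end{corollary}

\begin{proof}
Membership is a special case of Theorem~\ref{thm:upper}. For hardness, replace $\last(a)=\top^*\cdot a$ by the equivalent formula $\dia A a^*$. Then $\varphi_\Theta$ is in $\ABEbar$, $\varphi_\Theta^\rev$ is in $\AbarEBbar$, and all their atoms have the form $p^*$.
\end{proof}

\begin{remark}
Like~\cite{BMMP17}, we allow states without outgoing transitions. The lower bounds do not depend on this. Add to $\K_\Theta$ or to $\K_\Theta^\rev$ a sink with empty label, a loop, and a transition from every other state. A trace that visits the sink ends there, so it satisfies neither $\#_0^*$ nor a reversed guard $\dia E\#_i^*$, and it is not an $\Eb$-successor of a trace that ends in $\#_0$. The meaning of $\last(a)$ and of its reversal is unchanged. So the answer to the MC problem stays the same.
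\end{remark}

\section{Conclusions and future work}

We have reproved that MC for $\FB$ and $\FE$ with regular expressions is $\AEXP$-complete. The proof rests on two elementary facts: only exponentially many types occur along a trace (Lemma~\ref{lem:count}), and every set of $n$-bit strings can be read off the subsequences of a word (Lemma~\ref{lem:code}). The second fact also gives the exact complexity of both fragments under homogeneity.

In the homogeneous setting, our reduction uses $\dia A$ to read the last state of a prefix, and it nests $\dia B$ to a depth that grows with the input. It therefore does not determine the complexity, under homogeneity, of $\BEbar$ alone or of $\FB$ formulas of bounded $\dB$. These are natural cases to examine next.

\begin{thebibliography}{99}
\small

\bibitem{All83}
J.~F. Allen.
Maintaining knowledge about temporal intervals.
\emph{Communications of the ACM} 26(11):832--843, 1983.

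\bibitem{SEFM17}
L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron.
An in-depth investigation of interval temporal logic model checking with regular expressions.
In \emph{SEFM 2017}. doi:10.1007/978-3-319-66197-1\_7.

\bibitem{BMMP17}
L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron.
On the complexity of model checking for syntactically maximal fragments of the interval temporal logic HS with regular expressions.
In \emph{GandALF 2017}, EPTCS 256, pp.~31--45. arXiv:1709.02094.

\bibitem{Report17}
L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron.
Extended version of~\cite{BMMP17}.
Preprint 3/2017, University of Udine, 2017.

\bibitem{BMMP20}
L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron.
Model checking interval temporal logics with regular expressions.
\emph{Information and Computation} 272, 2020.

\bibitem{BMP19}
L.~Bozzelli, A.~Montanari, and A.~Peron.
Complexity analysis of a unifying algorithm for model checking interval temporal logic.
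In \emph{TIME 2019}, LIPIcs 147, pp.~18:1--18:17.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{Journal of the ACM} 28(1):114--133, 1981.

\bibitem{HS91}
J.~Y. Halpern and Y.~Shoham.
A propositional modal logic of time intervals.
\emph{Journal of the ACM} 38(4):935--962, 1991.

\bibitem{HKLV16}
M.~Hannula, J.~Kontinen, M.~L\"uck, and J.~Virtema.
On quantified propositional logics and the exponential time hierarchy.
In \emph{GandALF 2016}, EPTCS 226, pp.~198--212. arXiv:1609.04097.

\bibitem{KKS15}
P.~Karandikar, M.~Kufleitner, and Ph.~Schnoebelen.
On the index of Simon's congruence for piecewise testability.
\emph{Information Processing Letters} 115(4):515--519, 2015. arXiv:1310.1278.

\bibitem{Loh12}
M.~Lohrey.
Model-checking hierarchical structures.
\emph{Journal of Computer and System Sciences} 78(2):461--490, 2012.

\bibitem{LM16}
A.~Lomuscio and J.~Michaliszyn.
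Model checking multi-agent systems against epistemic HS specifications with regular expressions.
In \emph{KR 2016}.

\bibitem{Luc16}
M.~L\"uck.
Complete problems of propositional logic for the exponential hierarchy.
arXiv:1602.03050, 2016.

\bibitem{Mol19}
A.~Molinari.
\emph{Model checking: the interval way}.
PhD thesis, University of Udine. arXiv:1901.03880, 2019.

\bibitem{MMMPP16}
A.~Molinari, A.~Montanari, A.~Murano, G.~Perelli, and A.~Peron.
Checking interval properties of computations.
\emph{Acta Informatica} 53:587--619, 2016.

\bibitem{MMP18}
A.~Molinari, A.~Montanari, and A.~Peron.
Model checking for fragments of Halpern and Shoham's interval temporal logic based on track representatives.
\emph{Information and Computation} 259, 2018. arXiv:1709.01849.

\bibitem{MPSS10}
A.~Montanari, G.~Puppis, P.~Sala, and G.~Sciavicco.
Decidability of the interval temporal logic $\mathsf{AB\overline{B}}$ over the natural numbers.
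In \emph{STACS 2010}. arXiv:0912.3429.

\end{thebibliography}

\end{document}
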